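\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\theoremstyle{plain}
\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{lemma}{\bf{Lemma}}
\newtheorem{assumption}{\bf{Assumption}}
\theoremstyle{remark}
\newtheorem{remark}{\bf{Remark}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Convergence Proof for Semi-Decentralized Federated Edge Learning on Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semi-decentralized federated edge learning (SD-FEEL), edge servers average the models of their client nodes and periodically mix the results with their neighbors. Sun \emph{et al.} proved that this scheme converges for smooth non-convex losses on data that are not independent and identically distributed (non-IID). Most of their proof is spent on the deviation of the local models from their mean. In this paper, we replace that part with an induction of a few lines. While the deviation is below a fixed ceiling, a local update raises it by at most a constant, and each inter-cluster aggregation makes room for a full period of such increments. The argument needs no expansion in past gradients, geometric series, or Lyapunov function. It proves the original theorem with all of its constants, for arbitrary data sizes and the whole range of learning rates. It also controls the deviation at every iteration and reduces the data heterogeneity term by at least a half.
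\end{abstract}

\section{Introduction}
Federated learning \cite{mcmahan} trains a shared model on data that stay on the client devices. When these devices are spread over the coverage areas of several edge servers, the servers can cooperate directly, without a Cloud-based aggregator. This architecture was analyzed on IID data in \cite{castiglia}. Sun \emph{et al.} \cite{sun} studied it under the name semi-decentralized federated edge learning (SD-FEEL). Their main theorem is a convergence bound on non-IID data that is explicit in the aggregation periods and the server topology.

The difficult step in such results is to bound the deviation of the local models from their mean, which is guaranteed to contract only once per period. One approach, used in \cite{wangjoshi}, \cite{castiglia}, \cite{sun}, expands the deviation as a sum of all past gradients multiplied by products of mixing matrices. In \cite{sun}, this sum is cut into three kinds of blocks and split into noise and mean parts. Four families of cross terms are then estimated and summed over three nested time indices. The proof takes nine lemmas, and the extended version \cite{sunjournal} refers back to it for this step.

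A second approach works with recursions for the deviation. In the unified analysis of decentralized stochastic gradient descent (SGD) in \cite{koloskova}, recursions are derived over communication windows, and a further lemma unrolls and sums them. The recent analysis in \cite{zhoupu} proceeds similarly. For strongly convex losses and IID data, the deviation was bounded by sums of products of contraction factors in \cite{qin}. More recently, Alghunaim \cite{alghunaim} avoided unrolling by constructing a time-varying quadratic norm, in a study of gradient tracking with convex losses. These works address other settings and do not state the explicit bound of \cite{sun}.

In this paper, we show that neither unrolling nor a special norm is needed for SD-FEEL. We write down a periodic, sawtooth-shaped upper bound on the deviation and check that one iteration preserves it. The one-step estimates that we use are standard. They are the spectral contraction of gossip averaging and the descent inequality for the mean model (see, e.g., \cite{lian}, \cite{wangjoshi}, \cite{koloskova}), and the client drift inequality used in \cite{scaffold} and \cite[Lemma~3]{reddi}. The effective period $H$ with which we tune the last of these also occurs in \cite{koloskova}, \cite{qin}. We prove all three estimates below. Our contributions are as follows:
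\begin{itemize}
    \item We give a self-contained proof of \cite[Theorem~1]{sun} at full strength. The new step is the sawtooth induction in Lemma~\ref{lem-dev}, which takes the place of all the multi-step estimates.
    \item The same induction bounds the deviation at each iteration, whereas \cite{sun} bounds its time average. It also gives smaller constants under a weaker condition on the learning rate.
\end{itemize}

Section~\ref{sec-2} recalls the system and its training algorithm. The theorem is proved and discussed in Section~\ref{sec-3}, and Section~\ref{sec-4} concludes. The Appendix contains the proofs of two standard lemmas.

\section{Semi-Decentralized FEEL}\label{sec-2}
This section recalls the setting of \cite{sun}. All vector norms are Euclidean.

\subsection{Semi-Decentralized FEEL System}
The set $\mathcal{C}$ of client nodes is partitioned into non-empty clusters $\mathcal{C}_1,\dots,\mathcal{C}_D$, one for each edge server. The servers form a connected undirected graph $\mathcal{G}$ with Laplacian matrix $\mathbf{L}_{\mathcal{G}}$. Client node $i$ holds a fraction $m_i>0$ of the training data, so that $\sum_i m_i=1$, and cluster $d$ holds the fraction $\tilde m_d\triangleq\sum_{i\in\mathcal{C}_d}m_i$. With $F_i$ denoting the local loss function, the goal is to minimize
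\begin{equation}
    F(\bm{w})\triangleq\sum_{i\in\mathcal{C}}m_iF_i(\bm{w}),\quad \bm{w}\in\mathbb{R}^M,
\end{equation}
whose minimum value is denoted by $F^*$.

\subsection{Training Algorithm}
The algorithm has a learning rate $\eta>0$ and positive integer parameters $\tau_1$, $\tau_2$ and $\alpha$. We write $\tau\triangleq\tau_1\tau_2$. Every client node starts from $\bm{w}_0^{(i)}=\bm{w}_0$, and iteration $k\geq1$ consists of up to three procedures.

\subsubsection{Local Model Update}
Client node $i$ computes a mini-batch gradient $\bm{g}_{k-1}^{(i)}$ at its current model $\bm{w}_{k-1}^{(i)}$ and forms
\begin{equation}
    \bm{z}_k^{(i)}=\bm{w}_{k-1}^{(i)}-\eta\,\bm{g}_{k-1}^{(i)}.
    \label{eq-sgd}
\end{equation}
If $\tau_1$ does not divide $k$, the iteration ends with $\bm{w}_k^{(i)}=\bm{z}_k^{(i)}$.

\subsubsection{Intra-cluster Model Aggregation}
If $\tau_1$ divides $k$, server $d$ computes
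\begin{equation}
    \bm{y}^{(d)}=\sum_{i\in\mathcal{C}_d}\frac{m_i}{\tilde m_d}\,\bm{z}_k^{(i)}.
    \label{eq-intra}
\end{equation}

\subsubsection{Inter-cluster Model Aggregation}
If $\tau$ also divides $k$, the servers exchange models $\alpha$ times, which replaces $\mathbf{Y}\triangleq[\bm{y}^{(1)},\dots,\bm{y}^{(D)}]$ by $\mathbf{Y}\mathbf{P}^\alpha$. The mixing matrix, which comes from \cite{elsasser}, is
\begin{equation}
    \mathbf{P}=\mathbf{I}-\gamma\,\mathbf{L}_{\mathcal{G}}\mathbf{\Omega},
    \qquad \gamma\triangleq\frac{2}{\lambda_1+\lambda_{D-1}},
\end{equation}
where $\mathbf{\Omega}\triangleq\mathrm{diag}(1/\tilde m_1,\dots,1/\tilde m_D)$ and $\lambda_1\geq\dots\geq\lambda_D$ are the eigenvalues of $\mathbf{L}_{\mathcal{G}}\mathbf{\Omega}$. Let $\zeta\in[0,1)$ be the second largest eigenvalue modulus of $\mathbf{P}$, and put $\rho\triangleq\zeta^\alpha$. For a single server, take $\mathbf{P}=1$ and $\zeta=0$.

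Whenever $\tau_1$ divides $k$, the iteration ends with the broadcast $\bm{w}_k^{(i)}=\bm{y}^{(d)}$, $i\in\mathcal{C}_d$. As in \cite{sun}, the number $K$ of training iterations is a multiple of $\tau$. For the analysis, we let the recursion continue past $K$.

\section{Convergence Analysis for SD-FEEL}\label{sec-3}
We first state the assumptions, and then derive the theorem from three lemmas.

\subsection{Assumptions}
Let $\mathcal{F}_k$ denote the history of the first $k$ iterations, which determines the models $\bm{w}_k^{(i)}$. The assumptions are those of \cite{sun}.
\begin{assumption}\label{asm}
For every $i\in\mathcal{C}$, the following conditions hold.
\begin{itemize}
    \item (\textbf{Smoothness}) $\nabla F_i$ is $L$-Lipschitz.
    \item (\textbf{Gradient noise}) Given $\mathcal{F}_k$, the client nodes sample their mini-batches independently, and $\bm{n}_k^{(i)}\triangleq\bm{g}_k^{(i)}-\nabla F_i(\bm{w}_k^{(i)})$ satisfies
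    \begin{equation}
        \E[\bm{n}_k^{(i)}\,|\,\mathcal{F}_k]=\bm{0},\quad
        \E[\|\bm{n}_k^{(i)}\|^2\,|\,\mathcal{F}_k]\leq\sigma^2.
        \label{eq-noise}
    \end{equation}
    \item (\textbf{Data heterogeneity}) $\|\nabla F_i(\bm{w})-\nabla F(\bm{w})\|\leq\kappa$ for all $\bm{w}\in\mathbb{R}^M$.
\end{itemize}
\end{assumption}
Independent sampling is implicit in \cite{sun}, where it removes the cross terms in the descent inequality. We use it for the same purpose only.

\subsection{Convergence Analysis}
For a family of models $\mathbf{X}=[\bm{x}^{(i)}]_{i\in\mathcal{C}}$ with mean $\bar{\bm{x}}\triangleq\sum_i m_i\bm{x}^{(i)}$, the variance across client nodes is
\begin{equation}
\begin{split}
    \Var(\mathbf{X})&\triangleq\sum\nolimits_i m_i\|\bm{x}^{(i)}-\bar{\bm{x}}\|^2\\
    &=\min_{\bm{c}}\sum\nolimits_i m_i\|\bm{x}^{(i)}-\bm{c}\|^2.
\end{split}
\label{eq-var}
\end{equation}
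Write $\mathbf{W}_k\triangleq[\bm{w}_k^{(i)}]$ and $\mathbf{Z}_k\triangleq[\bm{z}_k^{(i)}]$. We track the mean model and the expected deviation,
\begin{equation*}
    \bm{u}_k\triangleq\sum\nolimits_i m_i\bm{w}_k^{(i)},\qquad
    E_k\triangleq\E[\Var(\mathbf{W}_k)].
\end{equation*}
The first two lemmas are standard. They describe the effect of aggregation and the progress of the mean model.

\begin{lemma}\label{lem-mix}
For every $k\geq1$, the families $\mathbf{W}_k$ and $\mathbf{Z}_k$ have the same mean, and
\begin{equation}
    \Var(\mathbf{W}_k)\leq
    \begin{cases}
        \rho^2\Var(\mathbf{Z}_k), & \text{if $\tau$ divides $k$},\\
        \Var(\mathbf{Z}_k), & \text{otherwise}.
    \end{cases}
\end{equation}
\end{lemma}
\noindent\emph{Proof.}\; This follows from Jensen's inequality and a symmetrization of $\mathbf{P}$; see Appendix~\ref{app-mix}. \QEDB

\begin{lemma}\label{lem-descent}
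Under Assumption~\ref{asm}, if $\eta L\leq1$, then for all $k\geq0$,
\begin{equation}
\begin{split}
    \E\|\nabla F(\bm{u}_k)\|^2
    &\leq\frac{2}{\eta}\,\E[F(\bm{u}_k)-F(\bm{u}_{k+1})]\\
    &\quad+\eta L\sum\nolimits_i m_i^2\sigma^2+L^2E_k.
\end{split}
\label{eq-descent}
\end{equation}
\end{lemma}
\noindent\emph{Proof.}\; Apply the smoothness of $F$ to one step of $\bm{u}_k$; see Appendix~\ref{app-descent}. \QEDB

We now bound $E_k$. Suppose that each local update adds at most $\delta$ to the deviation. A period that starts at level $(H-\tau)\delta$ then reaches at most $H\delta$, and the inter-cluster aggregation lowers this to $\rho^2H\delta$. The pattern repeats if $\rho^2H=H-\tau$, so we define the \emph{effective period} as
\begin{equation}
    H\triangleq\frac{\tau}{1-\rho^2}\geq\tau\geq1.
    \label{eq-H}
\end{equation}
The next lemma supplies a valid $\delta$.

\begin{lemma}\label{lem-dev}
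Under Assumption~\ref{asm}, if $8\eta^2L^2H(H-1)<1$, then for all $k\geq0$,
\begin{equation}
    E_k\leq\big(H-\tau+\mathrm{mod}(k,\tau)\big)\,\delta,
    \label{eq-saw}
\end{equation}
where
\begin{equation}
    \delta\triangleq\frac{2\eta^2\sigma^2+8\eta^2H\kappa^2}{1-8\eta^2L^2H(H-1)}.
    \label{eq-delta}
\end{equation}
\end{lemma}
\noindent\emph{Proof.}\; We use induction on $k$, starting from $E_0=0$. Assume \eqref{eq-saw} for some $k$. In particular, $E_k\leq(H-1)\delta$.

Take the center $\bm{c}=\bm{u}_k-\eta\nabla F(\bm{u}_k)$ in \eqref{eq-var}. By \eqref{eq-sgd},
\begin{equation*}
    \bm{z}_{k+1}^{(i)}-\bm{c}=\bm{a}_i-\eta\bm{b}_i-\eta\bm{n}_k^{(i)},
\end{equation*}
where $\bm{a}_i\triangleq\bm{w}_k^{(i)}-\bm{u}_k$ and $\bm{b}_i\triangleq\nabla F_i(\bm{w}_k^{(i)})-\nabla F(\bm{u}_k)$ are determined by $\mathcal{F}_k$. Adding and subtracting $\nabla F_i(\bm{u}_k)$ gives $\|\bm{b}_i\|^2\leq2L^2\|\bm{a}_i\|^2+2\kappa^2$. Hence
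\begin{align*}
    &\E[\Var(\mathbf{Z}_{k+1})]
    \overset{(a)}{\leq}\sum\nolimits_i m_i\,\E\|\bm{a}_i-\eta\bm{b}_i\|^2+\eta^2\sigma^2\\
    &\quad\overset{(b)}{\leq}E_k+\underbrace{\frac{E_k}{2H-1}}_{\leq\,\delta/2}
    +\underbrace{4\eta^2H(L^2E_k+\kappa^2)+\eta^2\sigma^2}_{\leq\,\delta/2}\\
    &\quad\leq E_k+\delta.
\end{align*}
Here (a) uses \eqref{eq-noise}, and (b) uses Young's inequality in the form $\|\bm{x}+\bm{y}\|^2\leq(1+\frac{1}{2H-1})\|\bm{x}\|^2+2H\|\bm{y}\|^2$. Both braced bounds follow from $E_k\leq(H-1)\delta$. For the second one, \eqref{eq-delta} says precisely that the braced expression equals $\delta/2$ when $E_k=(H-1)\delta$.

Now apply Lemma~\ref{lem-mix}. If $\tau$ does not divide $k+1$, then $E_{k+1}\leq E_k+\delta$. If it does, then $E_{k+1}\leq\rho^2H\delta=(H-\tau)\delta$. In both cases, \eqref{eq-saw} holds for $k+1$. \QEDB

Averaging Lemmas~\ref{lem-descent} and~\ref{lem-dev} over time gives the theorem. We state it with the constants of \cite{sun}, written in terms of $\tau=\tau_1\tau_2$ and $\rho=\zeta^\alpha$:
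\begin{gather*}
    \Lambda\triangleq\frac{\rho^2}{1-\rho^2}+\frac{2\rho}{1-\rho}+\frac{\rho^2}{(1-\rho)^2},\\
    V_3\triangleq\tau\Big(\tau\Lambda+\frac{\tau-1}{2}\,\frac{2-\rho}{1-\rho}\Big),\quad
    A\triangleq\frac{\tau\rho^2}{1-\rho^2}+\frac{\tau-1}{2},\\
    V_1\triangleq\frac{A}{1-16\eta^2L^2V_3},\quad
    V_2\triangleq\frac{V_3}{1-16\eta^2L^2V_3}.
\end{gather*}

\begin{theorem}[{\cite[Theorem~1]{sun}}]\label{thm}
Let Assumption~\ref{asm} hold, and suppose that
\begin{equation}
    1-\eta L-8\eta^2L^2V_2\geq0,\quad 1-16\eta^2L^2V_3>0.
    \label{eq-lr}
\end{equation}
Then, with $\Delta\triangleq\E[F(\bm{u}_1)]-F^*$,
\begin{equation}
\begin{split}
    \frac1K\sum_{k=1}^K\E\|\nabla F(\bm{u}_k)\|^2
    &\leq\frac{2\Delta}{\eta K}+\eta L\sum\nolimits_i m_i^2\sigma^2\\
    &+2\eta^2L^2V_1\sigma^2+8\eta^2L^2V_2\kappa^2.
\end{split}
\label{eq-thm}
\end{equation}
\end{theorem}
\noindent\emph{Proof.}\; Since $\frac{2-\rho}{1-\rho}\geq2$ and $1+\Lambda\geq(1+\frac{\rho}{1-\rho})^2$, we have
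\begin{equation}
    V_3\geq\tau^2(1+\Lambda)-\tau\geq\frac{\tau^2}{(1-\rho)^2}-\tau\geq H^2-H,
    \label{eq-compare}
\end{equation}
where the last step uses $\tau\leq H\leq\tau/(1-\rho)$. Thus \eqref{eq-lr} implies
\begin{equation}
    1-8\eta^2L^2H(H-1)\geq1-16\eta^2L^2V_3>0,
    \label{eq-denom}
\end{equation}
and it implies $\eta L\leq1$ because $V_2\geq0$. So Lemmas~\ref{lem-descent} and~\ref{lem-dev} apply.

As $\tau$ divides $K$, the coefficient of $\delta$ in \eqref{eq-saw} has average $H-\tau+\frac{\tau-1}{2}=A$ over $k=1,\dots,K$. Averaging \eqref{eq-descent} over these $k$ and using $F(\bm{u}_{K+1})\geq F^*$ therefore gives
\begin{equation}
    \frac1K\sum_{k=1}^K\E\|\nabla F(\bm{u}_k)\|^2
    \leq\frac{2\Delta}{\eta K}+\eta L\sum_i m_i^2\sigma^2+L^2A\delta.
    \label{eq-sharp}
\end{equation}
Finally, $A\leq H-1$, so $AH\leq V_3$ by \eqref{eq-compare}. With \eqref{eq-delta} and \eqref{eq-denom}, this yields $A\delta\leq2\eta^2V_1\sigma^2+8\eta^2V_2\kappa^2$. \QEDB

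The following remarks record what else the proof shows.

\begin{remark}
The sharper bound \eqref{eq-sharp} needs only $\eta L\leq1$ and $8\eta^2L^2H(H-1)<1$. Its $\kappa^2$ term is at most half of that in \eqref{eq-thm}, because
\begin{equation*}
    2AH=\frac{\tau^2(1+\rho^2)}{(1-\rho^2)^2}-H\leq\frac{\tau^2}{(1-\rho)^2}-\tau\leq V_3.
\end{equation*}
The deviation bound of \cite{sun} also contains the squared norm of the averaged gradient, and the first condition in \eqref{eq-lr} is imposed there to cancel it. In Lemma~\ref{lem-dev}, the choice of $\bm{c}$ subtracts the common gradient at the outset, so no such term arises.
\end{remark}

\begin{remark}
Our indices follow Algorithm~1 of \cite{sun}, while the matrix recursion in that paper is shifted by one iteration. Both conventions are covered. Since $E_0=0$, the induction can start at any position within a period. The averaging works over any $K$ consecutive indices, with $\Delta$ measured at the first of them.
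\end{remark}

\begin{remark}
Aggregation enters only through Lemma~\ref{lem-mix}. In particular, $\mathbf{P}$ need not be symmetric, and indeed it is not when the clusters hold different amounts of data. The intra-cluster aggregations within a period could also follow any schedule. For the same reason, \eqref{eq-sharp}, like \eqref{eq-thm}, depends on $\tau_1$ and $\tau_2$ only through their product. We do not recover the finer results of \cite{zhang}, which separates intra-cluster from inter-cluster heterogeneity, or of \cite{takezawa}, which uses the whole spectrum of the mixing matrix for decentralized SGD.
\end{remark}

\section{Conclusions}\label{sec-4}
We gave a short proof of the convergence theorem of Sun \emph{et al.} for SD-FEEL on non-IID data. Its core is a sawtooth bound on the deviation of the local models, which is verified one iteration at a time. The time average of this bound yields the original theorem, with room to spare in the constants. A natural next question is whether an equally short induction handles partial participation or asynchronous edge servers.

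\appendices
\section{Proof of Lemma \ref{lem-mix}}\label{app-mix}
If $\tau_1$ does not divide $k$, then $\mathbf{W}_k=\mathbf{Z}_k$. Otherwise, let $\bm{u}$ be the mean of $\mathbf{Z}_k$, and put
\begin{equation*}
    \mathbf{R}\triangleq(\mathbf{Y}-\bm{u}\bm{1}^T)\,\mathbf{\Omega}^{-1/2},\qquad
    \bm{s}\triangleq\mathbf{\Omega}^{-1/2}\bm{1}.
\end{equation*}
The $d$-th column of $\mathbf{R}$ is $\sqrt{\tilde m_d}\,(\bm{y}^{(d)}-\bm{u})$. So the broadcast models have mean $\bm{u}$ exactly when $\mathbf{R}\bm{s}=\bm{0}$, and their variance is then the squared Frobenius norm $\|\mathbf{R}\|_{\mathrm{F}}^2$. After \eqref{eq-intra}, we have $\mathbf{R}\bm{s}=\bm{0}$, and Jensen's inequality in each cluster gives $\|\mathbf{R}\|_{\mathrm{F}}^2\leq\Var(\mathbf{Z}_k)$. This settles the case in which $\tau$ does not divide $k$.

Since $\bm{1}^T\mathbf{P}=\bm{1}^T$, inter-cluster aggregation replaces $\mathbf{R}$ by $\mathbf{R}\mathbf{S}^\alpha$, where
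\begin{equation*}
    \mathbf{S}\triangleq\mathbf{\Omega}^{1/2}\mathbf{P}\mathbf{\Omega}^{-1/2}
    =\mathbf{I}-\gamma\,\mathbf{\Omega}^{1/2}\mathbf{L}_{\mathcal{G}}\mathbf{\Omega}^{1/2}.
\end{equation*}
The matrix $\mathbf{\Omega}^{1/2}\mathbf{L}_{\mathcal{G}}\mathbf{\Omega}^{1/2}$ is symmetric and positive semidefinite with eigenvalues $\lambda_1,\dots,\lambda_D$. Its kernel is spanned by $\bm{s}$, as $\mathcal{G}$ is connected. Hence $\mathbf{S}$ fixes $\bm{s}$, and its operator norm on the orthogonal complement of $\bm{s}$ is $\zeta=\frac{\lambda_1-\lambda_{D-1}}{\lambda_1+\lambda_{D-1}}<1$. The rows of $\mathbf{R}$ lie in this complement. Therefore $\mathbf{R}\mathbf{S}^\alpha\bm{s}=\bm{0}$ and $\|\mathbf{R}\mathbf{S}^\alpha\|_{\mathrm{F}}^2\leq\rho^2\|\mathbf{R}\|_{\mathrm{F}}^2\leq\rho^2\Var(\mathbf{Z}_k)$. \QEDB

\section{Proof of Lemma \ref{lem-descent}}\label{app-descent}
By Lemma~\ref{lem-mix}, $\bm{u}_{k+1}=\bm{u}_k-\eta\sum_i m_i\bm{g}_k^{(i)}$. Given $\mathcal{F}_k$, this sum has expectation $\bm{v}\triangleq\sum_i m_i\nabla F_i(\bm{w}_k^{(i)})$ and, by independence, variance at most $\sum_i m_i^2\sigma^2$. Since $\nabla F$ is $L$-Lipschitz and $\eta L\leq1$,
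\begin{align*}
    &\E[F(\bm{u}_{k+1})\,|\,\mathcal{F}_k]-F(\bm{u}_k)-\frac{\eta^2L}{2}\sum\nolimits_i m_i^2\sigma^2\\
    &\qquad\leq-\eta\langle\nabla F(\bm{u}_k),\bm{v}\rangle+\frac{\eta^2L}{2}\|\bm{v}\|^2\\
    &\qquad\leq\frac{\eta}{2}\|\bm{v}-\nabla F(\bm{u}_k)\|^2-\frac{\eta}{2}\|\nabla F(\bm{u}_k)\|^2.
\end{align*}
By Jensen's inequality and smoothness,
\begin{align*}
    \|\bm{v}-\nabla F(\bm{u}_k)\|^2
    &\leq\sum\nolimits_i m_i\|\nabla F_i(\bm{w}_k^{(i)})-\nabla F_i(\bm{u}_k)\|^2\\
    &\leq L^2\Var(\mathbf{W}_k).
\end{align*}
Taking expectations and multiplying by $2/\eta$ gives \eqref{eq-descent}. \QEDB

\begin{thebibliography}{99}

\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{castiglia} T. Castiglia, A. Das, and S. Patterson, ``Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks,'' in \emph{Proc. ICLR}, 2021.

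\bibitem{sun} Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, ``Semi-decentralized federated edge learning for fast convergence on non-IID data,'' in \emph{Proc. IEEE WCNC}, 2022. arXiv:2104.12678.

\bibitem{wangjoshi} J. Wang and G. Joshi, ``Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.

\bibitem{sunjournal} Y. Sun, J. Shao, Y. Mao, J. H. Wang, and J. Zhang, ``Semi-decentralized federated edge learning with data and device heterogeneity,'' arXiv:2112.10313, 2021.

\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020. arXiv:2003.10422.

\bibitem{zhoupu} Y. Zhou and S. Pu, ``Accelerating decentralized optimization via overlapping local steps,'' arXiv:2601.01493, 2026.

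\bibitem{qin} T. Qin, S. R. Etesami, and C. A. Uribe, ``Communication-efficient decentralized local SGD over undirected networks,'' arXiv:2011.03255, 2020.

\bibitem{alghunaim} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.

\bibitem{reddi} S. Reddi \emph{et al.}, ``Adaptive federated optimization,'' in \emph{Proc. ICLR}, 2021. arXiv:2003.00295.

\bibitem{elsasser} R. Els\"asser, B. Monien, and R. Preis, ``Diffusion schemes for load balancing on heterogeneous networks,'' \emph{Theory Comput. Syst.}, vol. 35, no. 3, pp. 305--320, 2002.

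\bibitem{zhang} Z. Zhang, Z. Gao, Y. Guo, and Y. Gong, ``Scalable and low-latency federated learning with cooperative mobile edge networking,'' arXiv:2205.13054, 2022.

\bibitem{takezawa} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' in \emph{Proc. ICML}, 2026. arXiv:2606.09154.

\end{thebibliography}
\end{document}
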